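\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\negl}{\operatorname{negl}}

\title{Learning a Single Neuron without Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of learning a single neuron $\bx\mapsto\sigma(\bw^T\bx)$ from Gaussian inputs in $\RR^d$ usually keeps $\bw$ on the unit sphere. The cost of learning is then set by an integer, the information exponent of $\sigma$. We show that this is false once the constraint is removed. For every smooth, rapidly decaying, bell-shaped activation, the sample complexity of plain one-pass SGD is $d^{1+\alpha(\sigma)+o(1)}$. The number $\alpha(\sigma)$ is explicit and takes every value in $[0,\infty)$, although the information exponent is always two. The lower bound holds for every adaptive schedule of polynomially bounded step sizes. For a Mexican hat neuron, no polynomial number of samples suffices. Normalization brings all these costs down to $d^{1+o(1)}$, and we prove that weight decay does so for bell-shaped activations. The cause of the slowdown is a saddle point at infinite norm.
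\end{abstract}

\section{Introduction}
A single neuron is the smallest model in which gradient descent (GD) has to discover a feature, and much of our understanding of feature learning comes from it. In the realizable Gaussian setting, the population risk is
\[
\cR(\bw)=\tfrac12\,\EE_{\bx\sim\mathcal N(0,I_d)}\big[(\sigma(\bw^T\bx)-\sigma({\bw^*}^T\bx))^2\big],\qquad \|\bw^*\|=1 .
\]
For general non-monotonic $\sigma$, the existing guarantees from random initialization constrain $\bw$ to the unit sphere. There, with $\hat\sigma_j$ denoting the Hermite coefficients of $\sigma$,
\begin{equation}\label{eq:sphere}
\cR(\bw)=\sum_{j\ge1}\hat\sigma_j^2\big(1-(\bw^T\bw^*)^j\big).
\end{equation}
This formula has two consequences.
\begin{itemize}
\item For every non-constant $\sigma$, Riemannian GD converges to $\bw^*$ from an entire hemisphere \citep{wu}.
\item The speed depends on the \emph{information exponent} $k=\min\{j\ge1:\hat\sigma_j\ne0\}$. Spherical one-pass SGD learns from $\tilde O(d^{\max(k-1,1)})$ samples \citep{bagj}.
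\end{itemize}

Plain GD and SGD do not normalize, and \eqref{eq:sphere} does not apply to them. \citet{wu} observed that their analysis depends on how the Hermite coefficients change when $\sigma$ is dilated, and left it open. One might expect the norm to affect only constants, as it does in phase retrieval. We solve the problem for bell-shaped activations and find that the norm changes the exponent of $d$ by an arbitrarily large amount.

Our \textbf{main contributions} are the following.
\begin{itemize}
\item For rapidly decaying activations with $k\ge2$, Theorem~\ref{thm:general} describes when unconstrained GD escapes from a random initialization. The spherical time scale is correct if the norm settles at a finite positive value and a sign condition holds. If the norm diverges, a real number $\alpha(\sigma)$, which we call the \emph{dilation exponent}, replaces the information exponent.

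\item For bell-shaped $\sigma$ and $Z\sim\mathcal N(0,1)$, this exponent is
\begin{equation}\label{eq:alpha}
\alpha(\sigma)=\frac{3}{2\,|\EE\sigma''(Z)|}\left(\frac{\int\sigma^2}{2\int\sigma}-\EE\sigma(Z)\right)_+ .
\end{equation}
GD converges to a global minimum from almost every initialization. When $\alpha>0$, it takes time of order $d^{\alpha}$, although the risk has no saddle point and no bad local minimum (Theorem~\ref{thm:gd}).

\item Our main result is that the sample complexity of plain SGD is $d^{1+\alpha+o(1)}$ for every bell-shaped $\sigma$ (Corollary~\ref{cor:main}). A constant step size attains this exponent (Theorem~\ref{thm:upper}). No schedule of polynomially bounded step sizes improves it, even one chosen with knowledge of $\bw^*$ (Theorem~\ref{thm:lower}). For the activation $e^{-z^2/2}$ and a teacher of norm $10$, the cost is about $d^{4.87}$.

\item Weight decay reduces the cost to $d^{1+o(1)}$ for every bell-shaped $\sigma$ (Theorem~\ref{thm:upper}). For the Mexican hat wavelet and a teacher of norm at least $2$, plain SGD needs superpolynomially many samples while spherical SGD needs $\tilde O(d)$ (Corollary~\ref{cor:hat}).
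\end{itemize}

\subsection{Related work}

\paragraph*{Localized activation functions}
Gaussian and wavelet activations are used in coordinate networks \citep{gauss,wire}. They are necessarily non-monotonic. Activations used in scientific computing were among the motivations of \citet{wu}.

\paragraph*{Learning a single neuron}
The role of the first nonzero Hermite coefficient was identified by \citet{dudeja} and \citet{bagj}, and developed for normalized weights by \citet{bietti} and \citet{damian}. Reusing data can lower the sample complexity \citep{dandi,kovacevic}. We use each sample once.

Unconstrained dynamics have been analyzed for monotonic activations \citep{yehudai}, for phase retrieval \citep{chen,tan}, and by \citet{wu} from zero initialization or under a dominant monotonic part. The reduction to a norm and an overlap is standard in this literature. Zero initialization is of no use when $k\ge2$, because the origin is then a critical point. The closest negative result is that of \citet{barzilai}, who prove lower bounds of order $d^{\max(k-1,1)}$, up to logarithms, for SGD without projection. For $k=2$ this is linear in $d$, whereas our bounds have arbitrarily large exponents.

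\paragraph*{Normalization, weight decay and slow escape}
\citet{kohler} prove that separating length from direction can accelerate GD on Gaussian inputs. For scale-invariant losses, weight decay can be replaced by a growing step size \citep{liarora}. In our problem no polynomially bounded schedule can replace it. \citet{du} construct functions on which a chain of saddle points slows GD exponentially. Here one saddle at infinity is responsible. We borrow two classical tools: compactifying a planar vector field at infinity \citep{perko}, and treating SGD as a perturbed ODE \citep{benaim}.

\section{Preliminaries}

\paragraph*{Notation}
$Z,Z'$ are independent standard Gaussians with density $\varphi$, and $\int f$ is the Lebesgue integral over $\RR$. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $\sigma$ and other fixed parameters but not on $d$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$. We write $T=\Theta_\PP(f)$ if $T/f$ and $f/T$ are bounded in probability. For $\bw\ne0$, let
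\[
s=\|\bw\|,\qquad \rho=1/s,\qquad a=\bw^T\bw^*/s,\qquad \dist(\bw)=\min_\pm\|\bw\pm\bw^*\|.
\]

\begin{definition}
An activation is \emph{localized} if it is a nonzero Schwartz function. It is \emph{bell-shaped} if, in addition, it is even, $\sigma'(z)<0$ for $z>0$, and $\sigma''(0)<0$.
\end{definition}
Throughout, $\sigma$ is localized and $k\ge2$. Since $\hat\sigma_j=\EE\sigma^{(j)}(Z)/\sqrt{j!}$, every even activation has $k\ge2$. A bell-shaped activation has $k=2$, because
\begin{equation}\label{eq:stein}
s\,\EE\sigma''(sZ)=\EE[Z\sigma'(sZ)]<0\qquad(s>0).
\end{equation}
A teacher of norm $\omega$ is covered by replacing $\sigma(z)$ with $\sigma(\omega z)$.

GD means the flow $\dot\bw_t=-\nabla\cR(\bw_t)$. SGD draws a fresh $\bx_t\sim\mathcal N(0,I_d)$ at each step and sets
\begin{equation}\label{eq:sgd}
\bw_{t+1}=(1-\eta_t\lambda)(\bw_t-\eta_tg_t\bx_t),\qquad
g_t=\big(\sigma(\bw_t^T\bx_t)-\sigma({\bw^*}^T\bx_t)\big)\sigma'(\bw_t^T\bx_t).
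\end{equation}
Here $\lambda\ge0$ is the weight decay, and \emph{plain} SGD has $\lambda=0$. The step size $\eta_t\ge0$ may depend on $\bw^*$ and on everything that happened before $\bx_t$ was drawn. The random initialization is uniform on the sphere of a fixed radius $s_0>0$, so $\sqrt d\,a_0$ converges in law to $Z$.

The risk depends only on $(s,a)$. With $U_a=aZ+\sqrt{1-a^2}Z'$, it equals $R(s,a)=\frac12\EE(\sigma(sZ)-\sigma(U_a))^2$, and GD becomes
\begin{equation}\label{eq:flow}
\dot s=-\partial_sR,\qquad \dot a=-(1-a^2)s^{-2}\,\partial_aR .
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{eq:price}
-\partial_a^jR=s^j\,\EE[\sigma^{(j)}(sZ)\,\sigma^{(j)}(U_a)],\qquad j\ge1 .
\end{equation}
We call $V(s)=R(s,0)$ the radial potential.

\section{A General Result}

The first lemma describes the effect of dilation. After a change of clock, the dynamics extend smoothly to $s=\infty$.

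\begin{lemma}\label{lem:dilation}
There are smooth functions $S,B$ on $[0,\infty)\times[-1,1]$ such that $\partial_sR=-\rho^2S(\rho,a)$ and $\partial_aR=-\rho\,aB(\rho,a)$. In the intrinsic time $\tau$ defined by $\dd t=s^3\dd\tau$, GD therefore reads
\begin{equation}\label{eq:intrinsic}
\frac{\dd\log s}{\dd\tau}=S(\rho,a),\qquad \frac{\dd\log|a|}{\dd\tau}=(1-a^2)B(\rho,a).
\end{equation}
Moreover,
\begin{align*}
S(0,a)&=\varphi(0)\Big(\tfrac12{\textstyle\int}\sigma^2-\EE\sigma(\sqrt{1-a^2}Z)\,{\textstyle\int}\sigma\Big),\\
B(0,a)&=-\varphi(0)\,\EE\sigma''(\sqrt{1-a^2}Z)\,{\textstyle\int}\sigma .
\end{align*}
\end{lemma}
\begin{proof}
Let $P_af(z)=\EE f(az+\sqrt{1-a^2}Z')$. The substitution $y=sZ$ gives $R=\frac12\EE\sigma(Z)^2+\rho W(\rho,a)$, where
\[
W(\rho,a)=\int\sigma(y)\Big[\tfrac12\sigma(y)-P_a\sigma(\rho y)\Big]\varphi(\rho y)\,\dd y .
\]
We have $\partial_zP_af=aP_af'$ and $\partial_aP_af(z)=zP_af'(z)-aP_af''(z)$. Hence each derivative of the integrand in $(\rho,a)$ is bounded, locally uniformly, by $|\sigma(y)|$ times a polynomial in $|y|$. So $W$ is smooth up to the boundary. By \eqref{eq:price} and $k\ge2$, $\partial_aW(\rho,0)=0$. Take $S=\partial_\rho(\rho W)$ and $B=-\partial_aW/a$, and set $\rho=0$ to obtain the two formulas.
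\end{proof}

\begin{definition}
Let $S_0=S(0,0)$ and $B_0=B(0,0)$. The \emph{dilation exponent} is
\[
\alpha(\sigma)=\begin{cases}0,&S_0\le0,\\ 3S_0/(2B_0),&S_0>0,\ B_0>0,\\ \infty,&S_0>0\ge B_0.\end{cases}
\]
\end{definition}

\paragraph*{Intuition}
If $S_0,B_0>0$, the point $(\rho,a)=(0,0)$ is a hyperbolic saddle. Raising $|a|$ from $d^{-1/2}$ to a constant takes intrinsic time $(\log d)/(2B_0)$. Meanwhile the norm grows to $d^{S_0/(2B_0)}$. One unit of intrinsic time then costs $s^3=d^\alpha$ units of real time.

\subsection{Escape from a Random Initialization}
Let $\bar s\in[0,\infty]$ be the limit of the one-dimensional flow $\dot s=-V'(s)$ started at $s_0$. Let
\[
\mu(s)=\frac{\EE\sigma^{(k)}(sZ)\;\EE\sigma^{(k)}(Z)}{(k-1)!},\qquad T_\delta=\inf\{t:|a_t|\ge\delta\}.
\]

\begin{theorem}\label{thm:general}
For every sufficiently small fixed $\delta>0$, GD satisfies the following as $a_0\to0$ with $a_0\ne0$.
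\begin{enumerate}
\item[(a)] Suppose $0<\bar s<\infty$, $V''(\bar s)>0$ and $\mu(\bar s)\ne0$. If $\mu(\bar s)a_0^k<0$, then $T_\delta=\infty$. Otherwise $T_\delta\asymp\log(1/|a_0|)$ for $k=2$, and $T_\delta\asymp|a_0|^{2-k}$ for $k\ge3$.
\item[(b)] Suppose $\bar s=0$ and $V''(0)>0$. If $k\ge3$, then $T_\delta=\infty$ and $\bw_t\to0$. If $k=2$ and $\mu(0)\ne0$, the conclusion of (a) holds.
\item[(c)] Suppose $\bar s=\infty$ and $S_0>0$. If $B_0>0$, then
\[
T_\delta\asymp s_{T_\delta}^3\asymp|a_0|^{-2\alpha}.
\]
If $B_0=0$, then $T_\delta\ge e^{c/|a_0|}$. If $B_0<0$, then $T_\delta=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:price}, $\partial_a^jR(s,0)=0$ for $1\le j<k$. Taylor's formula in $a$ gives, for bounded $s$ and $|a|\le1/2$,
\[
\dot s=-V'(s)+O(s^{k-1}|a|^k),\qquad \dot a=s^{k-2}a^{k-1}\big(\mu(s)+O(|a|)\big).
\]
In cases (a) and (b), fix a small neighborhood $I$ of $\bar s$ in $[0,\infty)$. By continuous dependence on $a_0$, there is a fixed time $t_1$ with $s_{t_1}\in I$. Since $|\dot a|\le C|a|$, we also have $a_{t_1}/a_0\asymp1$. If $\delta$ is small, $s_t$ cannot leave $I$ before $T_\delta$, because $V''(\bar s)>0$.

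In case (a), and in case (b) with $k=2$, we then have $\dot a/(\mu(\bar s)a^{k-1})\asymp1$. Integration gives the claims. In case (b), $V'(0)=0$ gives $\dot s\le-cs$ on $I$. If $k\ge3$, then $\int s^{k-2}\dd t=O(1)$, so $|a_t|\le C|a_0|$ for all $t$ and $s_t\to0$.

In case (c), $V'<0$ on $[s_0,\infty)$ and $S_0>0$. By compactness, $S\ge c_1>0$ on $[0,1/s_0]\times[-\delta,\delta]$ for small $\delta$. Let $\tau_*\le\infty$ be the intrinsic time at which $|a|$ reaches $\delta$. Before $\tau_*$ we have $s\ge s_0e^{c_1\tau}$, so $\int\rho\,\dd\tau=O(1)$. Also
\[
\frac{\dd\log s}{\dd\tau}=S_0+O(\rho+|a|),\qquad\frac{\dd\log|a|}{\dd\tau}=B_0+O(\rho+|a|).
\]
If $B_0>0$, then $|a(\tau')|\ge c\,|a(\tau)|e^{B_0(\tau'-\tau)/2}$ for $\tau\le\tau'\le\tau_*$. Thus $\tau_*<\infty$ and $\int_0^{\tau_*}|a|\,\dd\tau=O(1)$. It follows that $s\asymp e^{S_0\tau}$ and $|a|\asymp|a_0|e^{B_0\tau}$. Hence $T_\delta=\int_0^{\tau_*}s^3\dd\tau\asymp e^{3S_0\tau_*}\asymp|a_0|^{-3S_0/B_0}$.

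If $B_0<0$, then $|a|\le C|a_0|$ forever. If $B_0=0$, then $\log|a/a_0|\le C+C\int_0^\tau|a|$, which keeps $|a|\le e^{C+1}|a_0|$ up to $\tau=c/|a_0|$. The claim follows from $s\ge s_0e^{c_1\tau}$.
\end{proof}

\section{Fine-Grained Analysis for Bell-Shaped Activations}
In this section $\sigma$ is bell-shaped. Then $S$ and $B$ are even in $a$, and Lemma~\ref{lem:dilation} and \eqref{eq:stein} show that $\alpha(\sigma)$ is given by \eqref{eq:alpha}.

\subsection{The Landscape}
\begin{lemma}\label{lem:bell}
The following hold.
\begin{enumerate}
\item[(i)] $B>0$ on $[0,\infty)\times[-1,1]$.
\item[(ii)] $S(\rho,1)$ has the sign of $\rho-1$ for every $\rho\ge0$.
\item[(iii)] There is $s_1>0$ such that $S(1/s,a)>0$ for all $0<s\le s_1$ and all $a$.
\item[(iv)] If $S_0\ge0$, then $V'(s)<0$ for every $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\rho>0$, \eqref{eq:price} gives $aB=s^2\EE[\sigma'(sZ)\sigma'(U_a)]$. This is positive at $a=1$. For $0<a<1$, let $\varphi_a$ be the density of $(Z,U_a)$. The expectation equals
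\[
2\int_0^\infty\!\!\int_0^\infty|\sigma'(sz)\sigma'(u)|\,\big(\varphi_a(z,u)-\varphi_a(z,-u)\big)\,\dd z\,\dd u>0 .
\]
At $a=0$, $B=s^3\,\EE\sigma''(sZ)\,\EE\sigma''(Z)>0$ by \eqref{eq:stein}. At $\rho=0$, use Lemma~\ref{lem:dilation}, \eqref{eq:stein} and $\sigma''(0)<0$.

(ii) The derivative $\partial_sR(s,1)=\EE[(\sigma(sZ)-\sigma(Z))Z\sigma'(sZ)]$ has the sign of $s-1$. Also $S(0,1)=\varphi(0)(\frac12\int\sigma^2-\sigma(0)\int\sigma)<0$.

(iii) For every $a$, $\partial_sR(0,a)=0$ and $\partial_s^2R(0,a)=\sigma''(0)\EE[(\sigma(0)-\sigma(U_a))Z^2]<0$. The claim follows by compactness.

(iv) Differentiating $V$ and substituting $y=sZ$ gives
\[
S(\rho,0)=\int\big(\sigma(y)-\EE\sigma(Z)\big)\,|y\sigma'(y)|\,\varphi(\rho y)\,\dd y .
\]
Choose $y_0>0$ with $\sigma(y_0)=\EE\sigma(Z)$. For $\rho>0$, the differences $\sigma(y)-\sigma(y_0)$ and $\varphi(\rho y)-\varphi(\rho y_0)$ have the same sign. Replacing $\varphi(\rho y)$ by $\varphi(\rho y_0)$ therefore strictly decreases the integral. This gives $S(\rho,0)>e^{-\rho^2y_0^2/2}S_0\ge0$.
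\end{proof}

In particular, when $\alpha>0$ the only critical points of $\cR$ are the global minima $\pm\bw^*$ and a local maximum at the origin.

\subsection{Convergence}
We state the convergence argument so that it tolerates errors and weight decay, since we will reuse it for SGD. In the coordinates $(u,v)=(\log s,\log|a|)$, the vector field of \eqref{eq:intrinsic} is
\[
F(u,v)=\big(S(\rho,a),\,(1-a^2)B(\rho,a)\big),\qquad\rho=e^{-u},\quad a=\min(e^v,1).
\]
It is bounded and Lipschitz on every half-plane $\{u\ge\text{const}\}$. An \emph{$(\epsilon,\lambda)$-path} is an absolutely continuous curve $(u_\tau,v_\tau)$, defined on an interval starting at $0$, such that $u_0=\log s_0$, $v_0\le0$, and almost everywhere
\[
|u'-F_1(u,v)+\lambda_\tau e^{3u}|\le\epsilon,\qquad|v'-F_2(u,v)|\le\epsilon
\]
for some $\lambda_\tau\in[\lambda/2,2\lambda]$.

\begin{lemma}\label{lem:path}
Let $s_{\min}=\min(s_0,s_1)/2$. Fix $\delta\in(0,1)$ and $\Lambda\ge0$ with $\Lambda B_0>S_0$. There are $\epsilon_0,C>0$ such that every $(\epsilon,\lambda)$-path with $\epsilon,\lambda\le\epsilon_0$ satisfies:
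\begin{enumerate}
\item[(i)] $u_\tau\ge\log s_{\min}$ and $v_\tau\ge\min(v_0,-\delta)$;
\item[(ii)] $u_\tau\le C+\Lambda|v_0|$ and $\lambda e^{3u_\tau}\le C$;
\item[(iii)] $|u_\tau|\le\delta$ and $v_\tau\ge-\delta$ whenever $\tau\ge C(1+|v_0|)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:path}.

\begin{theorem}\label{thm:gd}
If $a_0\ne0$, GD converges to $\sgn(a_0)\bw^*$. Under the random initialization, fix $r\in(0,1)$ and let $T=\inf\{t:\dist(\bw_t)\le r\}$. Then $T=\Theta_\PP(d^{\alpha})$ if $S_0>0$, and $T=\Theta_\PP(\log d)$ if $S_0<0$. If $S_0=0$, then $T\le d^{\varepsilon}$ w.h.p.\ for every $\varepsilon>0$.
\end{theorem}
\begin{proof}
GD is a $(0,0)$-path. By Lemma~\ref{lem:path}, $s$ stays bounded above and below along each trajectory, so $\tau\to\infty$ as $t\to\infty$. Part (iii), applied for every $\delta$, gives convergence. Parts (ii) and (iii) give
\[
T\le C|a_0|^{-3\Lambda}\big(1+\log(1/|a_0|)\big).
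\]
We may take $\Lambda=0$ if $S_0<0$, and any $\Lambda>0$ if $S_0=0$. Conversely, $\dist(\bw)\le r$ forces $a^2\ge1-r^2$. Since $|\dot a|\le C|a|$, this gives $T\ge c\log(1/|a_0|)$ for small $a_0$.

If $S_0>0$, Lemma~\ref{lem:bell}(iv) places us in Theorem~\ref{thm:general}(c). For small $\delta$ we get $T\ge T_\delta\asymp s^3_{T_\delta}\asymp|a_0|^{-2\alpha}$. By Steps 2 and 3 of Appendix~\ref{app:path}, after a further $O(1)$ units of intrinsic time, $|a|$ stays close to $1$ and $|\log s|$ decreases at a fixed rate until it is small. The remaining time $\int s^3\dd\tau$ is therefore $O(s_{T_\delta}^3)$. Finally, $|a_0|=\Theta_\PP(d^{-1/2})$.
\end{proof}

\paragraph*{The Gaussian activation}
For $\sigma(z)=e^{-\omega^2z^2/2}$, Appendix~\ref{app:examples} gives
\begin{equation}\label{eq:gauss}
\alpha=\frac{3(1+\omega^2)}{2\omega^2}\left(\sqrt{\frac{1+\omega^2}{8}}-1\right)_+ .
\end{equation}
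The convergence time changes from logarithmic to polynomial at teacher norm $\omega=\sqrt7$. As $\omega$ increases, $\alpha$ takes every value in $[0,\infty)$.

\section{Learning with Finite Samples}
We now consider SGD from the random initialization.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\sigma$ be bell-shaped, fix $\varepsilon>0$, and take $\eta_t=d^{-1-\varepsilon}$.
\begin{enumerate}
\item[(a)] If $\lambda=0$, then w.h.p.\ $\dist(\bw_t)\le\exp(-d^\varepsilon)$ for all $t\ge d^{1+\alpha+3\varepsilon}$.
\item[(b)] If $\lambda=d^{-\varepsilon}$ and $n=\lceil d^{1+2\varepsilon}\log^3d\rceil$, then $\dist(\bw_n)\to0$ in probability.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\paragraph*{Optimality}
GD is slow because its gradients are small at large norm, so one may try to compensate with larger steps. Sampling noise prevents this. A small step raises $\log|a|$ by about $\eta/s^3$ through its mean, and lowers it by about $\eta^2d/s^3$ through its variance. The two effects scale identically in $s$, so the useful step size is $O(1/d)$ at every norm. The next theorem makes this rigorous, including for steps much longer than $\bw_t$ itself. It does not require $\sigma$ to be bell-shaped.

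\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $S_0>0$ and $V'<0$ on $[s_0,\infty)$. Fix $K>0$ and $0\le\beta<\alpha(\sigma)$. There is $\varepsilon>0$ such that, for every adaptive choice of step sizes $\eta_t\in[0,d^K]$, plain SGD satisfies w.h.p.
\[
|a_t|\le d^{-\varepsilon}\qquad\text{for all }t\le d^{1+\beta}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Conditioning on $\bw^T\bx$ shows that $\cR(\bw)\ge\frac12(1-a^2)\operatorname{Var}\sigma(Z)$. So, in the limit, none of these iterates predicts better than a constant.

\begin{corollary}\label{cor:main}
Let $\sigma$ be bell-shaped and fix $s_0>0$ and $\varepsilon\in(0,1)$. With a suitable constant step size, plain SGD w.h.p.\ reaches $\dist(\bw_t)=o(1)$ from $d^{1+\alpha+\varepsilon}$ samples. With any polynomially bounded step sizes, w.h.p.\ its first $d^{1+\alpha-\varepsilon}$ iterates all have $|a_t|=o(1)$.
\end{corollary}
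\begin{proof}
The first claim is Theorem~\ref{thm:upper}(a). For $\alpha>0$, the second follows from Lemma~\ref{lem:bell}(iv) and Theorem~\ref{thm:lower}. For $\alpha=0$, the first $n$ iterates lie in the span of $\bw_0,\bx_0,\dots,\bx_{n-1}$. The projection of $\bw^*$ onto this uniformly random subspace has expected squared norm $(n+1)/d$.
\end{proof}

If $\int\sigma=0$, as for a wavelet, then $S_0>0=B_0$ and $\alpha=\infty$. The remaining hypothesis of Theorem~\ref{thm:lower} then holds for all large $s_0$. In the following example it holds for every $s_0$, as we check in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:hat}
Let $\sigma(z)=(1-\omega^2z^2)e^{-\omega^2z^2/2}$ with $\omega\ge2$. This activation has $k=2$. For every $s_0>0$ and any polynomially bounded step sizes, plain SGD w.h.p.\ keeps $|a_t|=o(1)$ for any polynomial number of steps.
\end{corollary}

\paragraph*{Relationship with existing negative results}
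The hardness example of \citet{shamir} uses a frequency that grows with $d$, so that the gradient carries almost no information about $\bw^*$. Our activations are fixed, and spherical SGD learns them from $\tilde O(d)$ samples using the same gradients \citep{bagj}. The obstruction lies in the trajectory of plain SGD, so statistical query lower bounds cannot detect it.

\section{Conclusion}
The information exponent does not determine the sample complexity of plain SGD, even for a single noiseless neuron with a benign landscape. For bell-shaped activations the correct exponent is $1+\alpha(\sigma)$, and normalization or weight decay saves a factor $d^{\alpha-o(1)}$ that tuning the step size cannot save. Our lower bound concerns batch size one, no momentum, and an initial norm that is fixed as $d$ grows. Other variants, polynomially small initializations, and activations that do not decay at infinity are not covered and may have different exponents.

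\appendix

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
Each step below may require a smaller $\epsilon_0$.

\paragraph*{Step 1: the norm stays away from zero.}
By Lemma~\ref{lem:bell}(iii), $F_1$ is uniformly positive near the line $u=\log s_{\min}$, so the path cannot cross it. Thus $(\rho,a)$ stays in the compact set $[0,1/s_{\min}]\times[0,1]$. On this set $|S|\le M$ and $B\ge b>0$ for some constants $M,b$. By Lemma~\ref{lem:bell}(ii) and compactness, there are $\delta_1\in(0,\delta]$ and $c_1>0$ such that, on this set,
\begin{equation}\label{eq:inward}
\sgn(u)F_1(u,v)\le-c_1\qquad\text{whenever }v\ge-\delta_1\text{ and }|u|\ge\delta .
\end{equation}

\paragraph*{Step 2: alignment.}
When $v\le-\delta_1$, we have $v'\ge(1-e^{-2\delta_1})b-\epsilon\ge c_2>0$. Hence $v$ increases until the first time $\tau_1\le|v_0|/c_2$ at which $v\ge-\delta_1$, and it stays at least $-\delta_1$ afterwards. This proves (i).

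\paragraph*{Step 3: return.}
After $\tau_1$, \eqref{eq:inward} shows that $|u|$ decreases at rate at least $c_1/2$ whenever $|u|\ge\delta$. Indeed, the decay term has the favorable sign for $u>0$ and has size at most $2\lambda$ for $u<0$.

\paragraph*{Step 4: the largest norm.}
At $(\rho,a)=(0,0)$ we have $F_1-\Lambda F_2=S_0-\Lambda B_0<0$. So there is $M'\ge\max(1,u_0)$ such that $u'\le\Lambda v'$ on $\{u\ge M',\,v\le-M'\}$. Consider a time at which $v\le-M'$ and $u>M'$. Integrating from the last earlier time at which $u=M'$ gives $u\le M'+\Lambda|v_0|$.

The passage of $v$ from $-M'$ to $-\delta_1$ takes time at most $M'/c_2$, during which $u$ grows by $O(1)$. After $\tau_1$, Step 3 applies. This proves the first bound in (ii), and then Step 3 gives (iii). Finally, $u'<0$ whenever $\lambda e^{3u}>2(M+1)$, which proves the second bound in (ii). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
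Let $g=(\sigma(\bw^T\bx)-\sigma({\bw^*}^T\bx))\sigma'(\bw^T\bx)$, so that $|g|\le G:=2\|\sigma\|_\infty\|\sigma'\|_\infty$. We write $\EE_t$ for expectation given the history before $\bx_t$ is drawn. We use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever reaches level $h$ with probability at most $M_0/h$.

\begin{lemma}\label{lem:moments}
For $\theta\in(0,2]$ and every unit vector $\be$, $\EE[|g|^\theta(1+(\be^T\bx)^2)]\le C_\theta\,\rho$. If $s$ is bounded below by a positive constant and $|a|\le1/2$, then $\EE g^2\ge c\rho$.
\end{lemma}
\begin{proof}
With $Z=\bw^T\bx/s$, we have $\EE[(\be^T\bx)^2\mid Z]\le1+Z^2$. The first expectation is therefore at most
\[
C\rho\int|\sigma'(y)|^\theta(2+\rho^2y^2)\varphi(\rho y)\,\dd y\le C\rho\int|\sigma'|^\theta .
\]
For the second claim,
\[
\EE g^2=\rho\int\sigma'(y)^2\,\EE\big(\sigma(y)-\sigma(a\rho y+\sqrt{1-a^2}Z')\big)^2\varphi(\rho y)\,\dd y .
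\]
The integral is continuous and positive on the relevant compact set of $(\rho,a)$, including at $\rho=0$.
\end{proof}

We prove both parts of the theorem together. Let $N=\lceil d^{1+\alpha+2\varepsilon}\rceil$ in part (a) and $N=n$ in part (b). Fix $\delta\in(0,1)$ and let $\Lambda=(2\alpha+\varepsilon)/3$, so that $\Lambda B_0>S_0$. Put
\[
X_t=(\log s_t,\log|a_t|),\qquad\Delta_t=\eta\rho_t^3,\qquad\tau_t=\sum_{j<t}\Delta_j .
\]
Let $\nu$ be the first $t$ at which one of the following holds:
\begin{equation}\label{eq:stop}
\tau_t\ge\log^2d,\qquad t=N,\qquad s_t<s_{\min}/2,\qquad|a_t|<1/(\sqrt d\log d).
\end{equation}
W.h.p., $2/(\sqrt d\log d)\le|a_0|\le e^{-1}$ and $\|\bx_t\|^2\le2d$ for all $t<N$. Call this event $\mathcal G$.

\paragraph*{Step 1: SGD is close to a path.}
Let $m_t=\bw_t^T\bw^*$. On $\mathcal G$ and for $t<\nu$, we have $\|\eta g_t\bx_t\|\le Cd^{-1/2-\varepsilon}=o(|m_t|)$. Taylor expansion of $\log\|\bw\|$ and $\log|\bw^T\bw^*|$ gives
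\[
X_{t+1}-X_t=L_t+(\log(1-\eta\lambda),0)+O(Y_t),\qquad
Y_t=\eta^2g_t^2\left(\frac{({\bw^*}^T\bx_t)^2}{m_t^2}+\frac{\|\bx_t\|^2}{s_t^2}\right).
\]
Here $L_t$ is the derivative of $(\log s,\log|a|)$ at $\bw_t$ in the direction $-\eta g_t\bx_t$. The variables $L_t$ and $Y_t$ are defined whether or not $\mathcal G$ holds. They satisfy $\|L_t\|^2\le CY_t$, and $\EE_tL_t=\Delta_tF(X_t)$ by Lemma~\ref{lem:dilation}. For $t<\nu$, Lemma~\ref{lem:moments} gives
\[
\EE_tY_t\le C\eta^2\rho_t^3(a_t^{-2}+d)\le C\Delta_t\,d^{-\varepsilon}\log^2d .
\]
Hence $\EE\sum_{t<\nu}Y_t\le Cd^{-\varepsilon}\log^4d$. Define
\[
\tilde X_t=X_0+\sum_{j<t}\big[\Delta_jF(X_j)+(\log(1-\eta\lambda),0)\big].
\]
Apply Markov's inequality to $\sum Y_t$ and Doob's $L^2$ inequality to $\sum(L_t-\EE_tL_t)$. It follows that $\max_{t\le\nu}\|X_t-\tilde X_t\|\to0$ in probability.

Place $\tilde X_t$ at time $\tau_t$ and interpolate linearly. Its increments are $o(1)$ and $F$ is Lipschitz. Also $-\log(1-\eta\lambda)/\Delta_t=(1+o(1))\lambda s_t^3$. So w.h.p.\ the interpolation is an $(\epsilon_0,\lambda)$-path on $[0,\tau_\nu]$.

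\paragraph*{Step 2: reaching a neighborhood of the solution.}
Lemma~\ref{lem:path}(i) rules out the last two conditions in \eqref{eq:stop}. By Lemma~\ref{lem:path}(ii), for $t\le\nu$ we have $s_t^3\le d^{\alpha+\varepsilon/2+o(1)}$, and in part (b) also $s_t^3\le C/\lambda$. In both parts, $\nu=N$ would therefore force $\tau_\nu\ge\log^2d$. So $\tau_\nu\ge\log^2d$ in any case. Lemma~\ref{lem:path}(iii) now gives, w.h.p.,
\[
\dist(\bw_\nu)^2=(s_\nu-1)^2+2s_\nu(1-|a_\nu|)\le C_0\delta
\]
with an absolute constant $C_0$. By symmetry we may assume that $\bw_\nu$ is close to $\bw^*$.

\paragraph*{Step 3: local convergence.}
The Hessian $\nabla^2\cR(\bw^*)$ has eigenvalues $\EE\sigma'(Z)^2$ and $\EE[Z^2\sigma'(Z)^2]$, both positive. The Hessian is Lipschitz with a constant independent of $d$. So there are $r_0\in(0,1)$ and $c_0>0$ with $\langle\nabla\cR(\bw),\bw-\bw^*\rangle\ge c_0\|\bw-\bw^*\|^2$ whenever $\|\bw-\bw^*\|\le r_0$. Also $\EE[g^2\|\bx\|^2]\le Cd\|\bw-\bw^*\|^2$.

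Let $D_t=\|\bw_t-\bw^*\|^2$. Since $\eta d\to0$, expanding the square and applying Young's inequality to the decay term gives
\[
\EE_tD_{t+1}\le(1-c_0\eta)D_t+C\eta\lambda^2\qquad\text{whenever }D_t\le r_0^2 .
\]
Start at time $\nu$ and stop when $D_t>r_0^2$.

In part (a), $(1-c_0\eta)^{-(t-\nu)}D_t$ is a supermartingale. With conditional probability at least $1-C_0\delta/r_0^2$, we thus have $D_t\le r_0^2(1-c_0\eta)^{t-\nu}$ for all $t\ge\nu$. For $t\ge d^{1+\alpha+3\varepsilon}$, we have $\eta(t-\nu)\ge d^{2\varepsilon}/2$, which gives the stated accuracy.

In part (b), $D_t+C\eta\lambda^2(N-t)$ is a supermartingale up to time $N$, and $\eta\lambda^2N\to0$. Hence $\limsup_d\PP(\dist(\bw_N)\ge r)\le C_0\delta/r^2$ for every $r\le r_0$.

Letting $\delta\to0$ proves both parts. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct a potential that is nearly a supermartingale for every step size. By the hypotheses and continuity, we can fix $\underline s\in(0,s_0)$ such that $S(\rho,0)>0$ on $[0,1/\underline s]$. For $\varepsilon\in(0,1/4)$ and $p>0$, define
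\[
\vartheta=d^{\varepsilon-1/2},\qquad\Phi_p(\bw)=(a^2+\vartheta^2)\,s^{-p}.
\]
We write $\negl$ for a quantity that is uniformly $O(d^{-M})$ for every $M$.

\subsection{A one-step estimate}
Let $\bw'=\bw-\eta g\bx$, $Z=\bw^T\bx/s$ and $U={\bw^*}^T\bx$. The event
\[
\cE=\{|Z|\le\log d,\ |U|\le\log d,\ d/2\le\|\bx\|^2\le2d\}
\]
has probability $1-\negl$. Let $\kappa=\eta\sqrt d/s$.

\begin{lemma}\label{lem:step}
Fix $p,\varepsilon,K$. For every sufficiently small fixed $\kappa_0>0$ and all large $d$, the following holds whenever $s\ge\underline s$, $|a|\le1/2$ and $0\le\eta\le d^K$:
\[
\frac{\EE[\Phi_p(\bw')\mathbf 1_\cE]}{\Phi_p(\bw)}\le1+\negl+
\begin{cases}
\eta\rho^3\big(2B_+-pS\big)-c\,p\,\eta^2d\rho^3,&\kappa\le\kappa_0,\\
0,&\kappa>\kappa_0 .
\end{cases}
\]
Here $S$ and $B_+=\max(B,0)$ are evaluated at $(\rho,a)$.
\end{lemma}
\begin{proof}
Put $h=\eta g/s$, $\xi=|h|\sqrt d=\kappa|g|$, $Q=a^2+\vartheta^2$ and $\zeta=d^{-\varepsilon}\log d$. Then
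\[
D:=\frac{\|\bw'\|^2}{s^2}=1-2hZ+h^2\|\bx\|^2,\qquad
\Gamma:=\frac{\Phi_p(\bw')}{\Phi_p(\bw)}=D^{-p/2}\,\frac{(a-hU)^2/D+\vartheta^2}{Q}.
\]
On $\cE$ we have $|hZ|\le\xi\zeta$, $|hU|\le\xi\zeta\sqrt Q$ and $\xi^2/2\le h^2\|\bx\|^2\le2\xi^2$. In particular, $D\ge1-2\zeta^2\ge1/2$.

\emph{Short steps.} Let $\chi=a^2/Q\in[0,1]$. For $\xi\le1$, Taylor expansion gives, on $\cE$,
\[
\Gamma=1+L-(\chi+p/2)h^2\|\bx\|^2+O(\xi^2\zeta^2+\xi^4),\qquad L=(2\chi+p)hZ-\frac{2ahU}{Q}.
\]
Hence, for any sufficiently small fixed $\xi_0\in(0,1]$ and all large $d$,
\begin{equation}\label{eq:short}
\Gamma\le1+L-p\xi^2/8\quad\text{and}\quad|L|\le(p+4)\xi\zeta\qquad\text{on }\cE\cap\{\xi\le\xi_0\}.
\end{equation}

\emph{Long steps.} On $\cE\cap\{\xi>\xi_0\}$, we have $D\ge1+\xi^2/4$ for large $d$. By Cauchy--Schwarz,
\[
(a-hU)^2\le(a^2+4U^2/d)(1+\xi^2/4),
\]
and $U^2/d\le\zeta^2Q$. Therefore
\begin{equation}\label{eq:long}
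\Gamma\le(1+\xi_0^2/4)^{-p/2}(1+4\zeta^2)\le1-c .
\end{equation}

Set $\kappa_0=\xi_0/G$. If $\kappa\le\kappa_0$, then $\xi\le\xi_0$ always, and we take expectations in \eqref{eq:short}. Removing $\mathbf 1_\cE$ from the right side costs $\negl$ by Cauchy--Schwarz. Since $L=-\eta g\,\bx^T\nabla\log\Phi_p(\bw)$, Lemma~\ref{lem:dilation} gives
\[
\EE L=\eta\rho^3\big(2\chi(1-a^2)B-pS\big)\le\eta\rho^3(2B_+-pS).
\]
Lemma~\ref{lem:moments} gives $\EE\xi^2=\kappa^2\EE g^2\ge c\eta^2d\rho^3$. This proves the first case.

If $\kappa>\kappa_0$, combine \eqref{eq:short} and \eqref{eq:long} to obtain, on $\cE$,
\[
\Gamma\le1+C\zeta\min(\xi,1)-c\min(\xi^2,1).
\]
We have $\min(\xi^2,1)\ge\kappa_0^2g^2$. Let $\theta=\varepsilon/(2K+2)$. Since $\kappa\le d^{K+1}$, we also have $\min(\xi,1)\le\xi^\theta\le d^{\varepsilon/2}|g|^\theta$. Lemma~\ref{lem:moments} now yields
\[
\EE[\Gamma\mathbf 1_\cE]\le1+\rho\big(Cd^{-\varepsilon/2}\log d-c\big)+\negl\le1+\negl .\qedhere
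\]
\end{proof}

\subsection{The potential}
Choose a finite $\beta'\in(\beta,\alpha)$. By the definition of $\alpha$, there is $\gamma$ with
\[
(B_0)_+/S_0<\gamma<3/(2\beta').
\]
Set $\varepsilon=(1-2\gamma\beta'/3)/7$ and $\ell=d^{\beta'/3}$, so that $\ell^{2\gamma}=d^{1-7\varepsilon}$. Choose $s_2\ge s_0$ such that $\gamma S(\rho,0)>B_+(\rho,0)$ on $[0,1/s_2]$. Let
\[
p_2=2\gamma,\qquad p_3=\varepsilon/(K+\beta+2),
\]
and let $p_1\ge p_2$ be any constant so large that $p_1S(\rho,0)>6B_+(\rho,0)$ on $[0,1/\underline s]$. Define
\[
\Phi(\bw)=(a^2+\vartheta^2)\,\psi(s),\qquad
\psi(s)=(s_2/s)^{p_1}+(s_2/s)^{p_2}+d^{-\varepsilon}\ell^{-2\gamma}s^{-p_3}.
\]
We claim that, for large $d$ and whenever $s\ge\underline s$, $|a|\le d^{-\varepsilon}$ and $\eta\in[0,d^K]$,
\begin{equation}\label{eq:super}
\EE[\Phi(\bw')\mathbf 1_\cE]\le\big(1+Cd^{-1-\beta'}\big)\Phi(\bw).
\end{equation}

Apply Lemma~\ref{lem:step} to the three terms of $\Phi$ with a common $\kappa_0$. If $\kappa>\kappa_0$, the claim is immediate. Otherwise,
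\begin{equation}\label{eq:drift}
\frac{\EE[\Phi(\bw')\mathbf 1_\cE]}{\Phi(\bw)}\le1+\negl+\eta\rho^3\big(2B_+-\bar p(s)S\big)-c\eta^2d\rho^3,
\end{equation}
where $\bar p(s)$ is the average of $p_1,p_2,p_3$ weighted by the three terms of $\psi(s)$.

For $\underline s\le s\le\ell$, the third term of $\psi$ is $O(d^{-\varepsilon})$ times the second. For $s\le s_2$, the first term is at least the second. Thus $\bar p\ge p_1/3$ on $[\underline s,s_2]$ and $\bar p\ge2\gamma-o(1)$ on $[s_2,\ell]$. The inequalities defining $s_2$ and $p_1$ are strict on compact sets, so they persist for $|a|\le d^{-\varepsilon}$. Hence $\bar pS\ge2B_+$ for $s\le\ell$, and \eqref{eq:super} follows in this range.

For $s>\ell$, we use $S>0$. The last two terms of \eqref{eq:drift} sum to at most
\[
\rho^3(C\eta-c\eta^2d)\le\frac{C}{d\,\ell^3}=Cd^{-1-\beta'}.
\]
This proves \eqref{eq:super}.

\subsection{Completing the proof}
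Let $N=\lfloor d^{1+\beta}\rfloor$, and let $\nu$ be the first $t$ with $s_t<\underline s$ or $|a_t|>d^{-\varepsilon}$. W.h.p., $|a_0|\le\vartheta\le d^{-\varepsilon}$. On this event,
\[
\Phi(\bw_0)\le6\vartheta^2(s_2/s_0)^{p_1}.
\]
Let $\cE_j$ be the event $\cE$ at step $j$. W.h.p.\ it holds for all $j<N$. By \eqref{eq:super},
\[
\big(1+Cd^{-1-\beta'}\big)^{-(t\wedge\nu)}\,\Phi(\bw_{t\wedge\nu})\prod_{j<t\wedge\nu}\mathbf 1_{\cE_j}
\]
is a nonnegative supermartingale. Since $\beta<\beta'$, its first factor is at least $1/2$ for $t\le N$ and large $d$.

Suppose that $\nu\le N$ and that $\cE_j$ holds for all $j<N$. There are two cases.
\begin{itemize}
\item If $s_\nu<\underline s$, then $\Phi(\bw_\nu)\ge\vartheta^2(s_2/\underline s)^{p_1}\ge\frac16(s_0/\underline s)^{p_1}\Phi(\bw_0)$.
\item If $|a_\nu|>d^{-\varepsilon}$, note that $s_\nu\le s_0+Nd^KG\sqrt{2d}\le d^{K+\beta+2}$. The third term of $\psi$ gives
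\[
\Phi(\bw_\nu)\ge d^{-2\varepsilon}\cdot d^{-\varepsilon}d^{-1+7\varepsilon}d^{-\varepsilon}=d^{\varepsilon}\vartheta^2\ge c\,d^{\varepsilon}\Phi(\bw_0).
\]
\end{itemize}
For large $d$, both cases give $\Phi(\bw_\nu)\ge\frac16(s_0/\underline s)^{p_1}\Phi(\bw_0)$. Ville's inequality yields
\[
\limsup_{d\to\infty}\PP(\nu\le N)\le12\,(\underline s/s_0)^{p_1},
\]
uniformly over the schedules. Neither $\varepsilon$ nor $\nu$ depends on $p_1$. Letting $p_1\to\infty$ completes the proof. \qed

\section{Calculations for the Examples}\label{app:examples}
Put $r=\omega^2s^2$. We use $\EE e^{-rZ^2/2}=(1+r)^{-1/2}$, its derivatives in $r$, and the identity $\EE\sigma''(Z)=\frac{\dd}{\dd s}\EE\sigma(sZ)\big|_{s=1}$.

\paragraph*{The Gaussian activation}
We have
\[
\frac{\int\sigma^2}{2\int\sigma}=\frac1{\sqrt8},\qquad\EE\sigma(Z)=(1+\omega^2)^{-1/2},\qquad\EE\sigma''(Z)=-\omega^2(1+\omega^2)^{-3/2}.
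\]
Substituting into \eqref{eq:alpha} gives \eqref{eq:gauss}.

\paragraph*{Proof of Corollary~\ref{cor:hat}}
Here $\int\sigma=0$, so $S_0>0$ and $\alpha=\infty$. Moreover,
\[
\EE\sigma(sZ)=(1+r)^{-3/2},\qquad\EE\sigma(sZ)^2=(1+2r+3r^2)(1+2r)^{-5/2}.
\]
The first identity gives $\EE\sigma''(Z)=-3\omega^2(1+\omega^2)^{-5/2}\ne0$. Since $\sigma$ is even, $k=2$. Differentiating $V$ gives
\[
\frac{\dd V}{\dd r}=-\frac32(1+r)^{-5/2}\left[\frac{1+r^2}{1+2r}\Big(\frac{1+r}{1+2r}\Big)^{5/2}-(1+\omega^2)^{-3/2}\right].
\]
Because $5r^2-6r+2>0$, we have $(1+r^2)/(1+2r)>3/5$. For $\omega\ge2$, the bracket therefore exceeds $\frac35\,2^{-5/2}-5^{-3/2}>0$. So $V'<0$ on $(0,\infty)$, and Theorem~\ref{thm:lower} applies for every $s_0$ and every $\beta$. \qed

\end{document}
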